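# Solvability of Stochastic Linear Quadratic Optimal Control Problems of Markov Regime-Switching Systems under a Preview of the Regime

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper asks whether an indefinite stochastic linear quadratic (LQ) problem with regime switching remains solvable when the controller learns the regime a short time $\delta$ in advance. The chain is finite and irreducible, and the coefficients in each regime are bounded and deterministic. Suppose that the problem without preview is uniformly convex, with Riccati solution $(P_i)$. We show that the answer is governed by the matrices $R_i+D_i^\top P_jD_i$ over all *pairs* of regimes. If they are uniformly positive definite, short previews preserve open-loop and closed-loop solvability, and the value drops by an explicit multiple of $\delta$, up to $O(\delta^2)$. If one of them has a negative eigenvalue on a set of times of positive measure, the value is $-\infty$ for every $\delta>0$. We obtain a corresponding criterion for noisy forecasts, and we compute the jump of the best convexity constant at $\delta=0$. For Lipschitz coefficients this constant has no other discontinuity. If, in addition, the jump is nonzero and comes from a single simple eigenvalue, we find the exact correction of order $\sqrt\delta$.

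**Keywords:** linear quadratic optimal control, Markov regime switching, preview, Riccati equation, uniform convexity.

**AMS Mathematics Subject Classification.** 49N10, 49N35, 93E20.

## 1 Introduction

The Riccati approach to stochastic LQ control goes back to Wonham [16]. Chen, Li and Zhou [3] showed that the control weight $R$ may be indefinite when the control enters the diffusion. The noise injected by the control has a future cost, so the effective weight is $R+D^\top PD$. Sun, Li and Yong [12] proved that the cost is uniformly convex exactly when the Riccati equation has a solution for which this effective weight is uniformly positive definite.

Indefinite problems with regime switching were considered by Li and Zhou [8]. Zhang and Li [19] carried the results of [12] over to this setting. Their Theorem 6.3 characterizes uniform convexity by a coupled Riccati system with
$$R_i+D_i^\top P_iD_i\gg0\quad\text{for every regime }i.\tag{1.1}$$
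Later work treats weak closed-loop solvability [14], infinite horizons [18] and additional jumps in the state [17]; see also [7]. Riccati equations have also been solved under uniform convexity when the coefficients are random [5, 13, 15]. In these works the filtration of the controller is fixed.

Advance information has a literature of its own. Pikovsky and Karatzas [11] and Bank, Dolinsky and Rásonyi [1] study investors who anticipate a Brownian motion. In discrete time, Essick, Lee and Dullerud [6] allow a look-ahead on the mode of a switched system, and Liu, Lessard and Seiler [9] allow a preview of the disturbance. Closest in spirit to this paper are Bank and Körber [2], on signals that warn of impending jumps, and D'Auria and Salmerón [4], on an anticipative Markov modulated market. Both concern utility maximization.

To our knowledge, the effect of a regime preview on the convexity of an indefinite LQ problem has not been examined. The question is suggested by (1.1), where the index $i$ has two roles. In $R_i$ and $D_i$ it is the regime in force, and in $P_i$ it is the regime from which the future is predicted. A preview separates these roles. It does so only on an event of probability $O(\delta)$, but a control may concentrate on that event.

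Our first contribution is a solvability criterion. For a uniformly convex problem, short previews are harmless if
$$R_i+D_i^\top P_jD_i\gg0\quad\text{for all }i,j.\tag{1.2}$$
If one of these matrices has a negative eigenvalue on a set of times of positive measure, every preview makes the value $-\infty$ (Theorem 4.3). For noisy forecasts, $P_j$ is replaced by its average under the forecast (Theorem 4.2). Only the original Riccati system is needed to apply the criterion. Under (1.2), the same system gives the value of the preview and a feedback that is optimal up to $O(\delta^2)$ (Theorem 5.1).

Our second contribution concerns the best convexity constant $\mu(\delta)$. We compute $\mu(0+)$, which can lie arbitrarily far below $\mu(0)$ (Theorem 4.4 and Example 6.4). For Lipschitz coefficients, $\mu$ is continuous on $(0,\infty)$ (Theorem 6.1). If moreover $\mu(0+)<\mu(0)$ and a single simple eigenvalue is critical, then
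$$\mu(\delta)=\mu(0+)-\frac{|c_1|}{c_0}\sqrt{2\delta}+o(\sqrt\delta)$$
with explicit constants $c_0,c_1$ (Theorem 6.3).

Section 2 sets up the model, and Section 3 derives a representation of the cost that compares two filtrations. Section 4 proves the solvability criteria. Section 5 deals with feedback and the value of a forecast, and Section 6 with the dependence on $\delta$.

## 2 Preliminaries and Model Formulation

Let $(\Omega,\mathcal F,\mathbb P)$ be a complete probability space carrying a one-dimensional Brownian motion $W$ and an independent càdlàg Markov chain $\alpha$ on $\mathcal S=\{1,\dots,d\}$. The chain starts at $i_0$ and has a constant irreducible generator $(\lambda_{ij})$. Put $\bar\lambda=\max_i|\lambda_{ii}|$. The augmented natural filtrations are $(\mathcal F^W_s)$ and $(\mathcal F^\alpha_s)$.

Fix $T>0$ and write $s_\delta=(s+\delta)\wedge T$. Matrices carry the Frobenius norm, and $M\gg0$ means $M\ge\varepsilon I$ a.e. for some $\varepsilon>0$. For processes, "a.e." refers to $ds\otimes d\mathbb P$. Conditional expectations indexed by time are taken in their optional versions.

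**Definition 2.1.** An *information flow* is a filtration $\mathbb H=(\mathcal H_s)_{s\ge0}$ that satisfies the usual conditions, is independent of $W$, and to which $\alpha$ is adapted.

(i) The *preview of length* $\delta\ge0$ is the flow $\mathbb H^\delta$ given by $\mathcal H^\delta_s=\mathcal F^\alpha_{s+\delta}$.

(ii) A *forecast of range* $\delta\in(0,T]$ is an information flow such that, for each $s$, $\mathcal H_s$ and $\{\alpha(r):r\ge s+\delta\}$ are conditionally independent given $\alpha(s+\delta)$.

Any information flow contained in $\mathcal F^\alpha_{s+\delta}\vee\sigma(\zeta)$, with $\zeta$ independent of $(W,\alpha)$, is a forecast of range $\delta$. This covers the preview itself as well as noisy or intermittent warnings.

Let $\mathbb G=(\mathcal G_s)$ be the usual augmentation of $(\mathcal F^W_s\vee\mathcal H_s)$. By independence, $W$ is a Brownian motion for $\mathbb G$ and for $(\mathcal F^W_s\vee\mathcal H_\infty)$, and
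$$\mathbb E[Z\mid\mathcal G_s]=\mathbb E[Z\mid\mathcal H_s]\quad\text{for integrable $\mathcal H_\infty$-measurable }Z.\tag{2.1}$$
The set $\mathcal U(\mathbb H)$ of admissible controls consists of the $\mathbb R^m$-valued $\mathbb G$-progressive processes with $\|u\|^2=\mathbb E\int_0^T|u|^2ds<\infty$. For $\xi\in L^2(\mathcal G_t;\mathbb R^n)$, the state and the cost are
$$dX=(AX+Bu)\,ds+(CX+Du)\,dW,\qquad X(t)=\xi,$$
$$J(t,\xi;u)=\mathbb E\Big\{\langle GX(T),X(T)\rangle+\int_t^T\big[\langle QX,X\rangle+2\langle SX,u\rangle+\langle Ru,u\rangle\big]ds\Big\}.$$
A coefficient without a subscript is evaluated along the chain, so that $A=A_{\alpha(s)}(s)$ and $G=G_{\alpha(T)}$. We write $J(x;u)=J(0,x;u)$.

The first assumption below is always in force. The second is used only in Section 6.

**(H1)** For each $i$, the functions $A_i,B_i,C_i,D_i,Q_i,S_i,R_i$ on $[0,T]$ are deterministic, measurable and bounded. The matrices $G_i$ are deterministic, and $G_i,Q_i,R_i$ are symmetric.

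**(H2)** These functions are Lipschitz continuous.

**Problem (M-SLQ)$_{\mathbb H}$.** For $x\in\mathbb R^n$, minimize $J(x;u)$ over $u\in\mathcal U(\mathbb H)$.

We denote the infimum by $V_{\mathbb H}(x)$.

**Definition 2.2.** The problem is *open-loop solvable* if the infimum is attained for every $x$. It is *closed-loop solvable* if one bounded $\mathbb H$-progressive gain $\Theta$ makes $u=\Theta X$ optimal for every $x$. Its *convexity constant* is
$$\mu(\mathbb H)=\inf\{J(0;u):u\in\mathcal U(\mathbb H),\ \|u\|=1\}.$$
It is *uniformly convex* if $\mu(\mathbb H)>0$. We abbreviate $\mu(\delta)=\mu(\mathbb H^\delta)$ and $V_\delta=V_{\mathbb H^\delta}$.

**Remark 2.3.** The case $\delta=0$ is the homogeneous problem of [19]. The function $\mu(\delta)$ is bounded and nonincreasing. Replacing every $R_i$ by $R_i-\nu I$ lowers every $\mu(\mathbb H)$ by $\nu$. If $\mu(\mathbb H)<0$, scaling the control gives $V_{\mathbb H}\equiv-\infty$. The lower-order terms allowed in [19] add only a continuous affine functional of $u$. They therefore do not affect open-loop solvability when $\mu(\mathbb H)\ne0$.

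For a symmetric matrix $\Pi$ and an $m\times n$ matrix $\Theta$, set
$$\begin{aligned}
\hat R_i(\Pi)&=R_i+D_i^\top\Pi D_i, &\hat S_i(\Pi)&=B_i^\top\Pi+D_i^\top\Pi C_i+S_i,\\
\hat Q_i(\Pi)&=\Pi A_i+A_i^\top\Pi+C_i^\top\Pi C_i+Q_i, &\Gamma_i(\Pi,\Theta)&=\hat S_i(\Pi)+\hat R_i(\Pi)\Theta,
\end{aligned}$$
$$L_i(\Pi,\Theta)=\hat Q_i(\Pi)+\hat S_i(\Pi)^\top\Theta+\Theta^\top\hat S_i(\Pi)+\Theta^\top\hat R_i(\Pi)\Theta.$$
The time argument is shown only when needed, and a missing subscript again means $\alpha(s)$. When $\hat R_i(\Pi)>0$, put $F_i=\hat Q_i-\hat S_i^\top\hat R_i^{-1}\hat S_i$. Then
$$L_i(\Pi,\Theta)=F_i(\Pi)+\Gamma_i(\Pi,\Theta)^\top\hat R_i(\Pi)^{-1}\Gamma_i(\Pi,\Theta).\tag{2.2}$$
The Riccati system of [19] is
$$\dot P_i+F_i(P_i)+\sum_j\lambda_{ij}P_j=0,\qquad P_i(T)=G_i.\tag{2.3}$$
A solution is *strongly regular* if $\hat R_i(P_i)\gg0$ for all $i$.

The letter $K$ denotes a constant that may change from line to line. It never depends on the information flow or on $\delta$, except through bounds that we specify.

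Let $\Theta$ be bounded and $\mathbb H$-progressive, and let $X(0)=0$. The map $u\mapsto v=u-\Theta X$ is a linear bijection of $\mathcal U(\mathbb H)$, whose inverse is obtained by solving the closed-loop equation. The standard SDE estimate gives
$$\|u\|^2+\mathbb E\sup_{s\le T}|X(s)|^2\le K\|v\|^2,\tag{2.4}$$
where $K$ depends on the bound of $\Theta$.

## 3 Representation of the Cost Functional

**Lemma 3.1.** *Let $f$ and $\Theta$ be bounded and $\mathbb H$-progressive, with $f$ symmetric, and let $\Pi(s)=\mathbb E[G+\int_s^Tf\,dr\mid\mathcal H_s]$. Then, with $v=u-\Theta X$,*
$$J(t,\xi;u)=\mathbb E\langle\Pi(t)\xi,\xi\rangle+\mathbb E\int_t^T\Big[\langle\hat R(\Pi)v,v\rangle+2\langle\Gamma(\Pi,\Theta)X,v\rangle+\langle(L(\Pi,\Theta)-f)X,X\rangle\Big]ds.\tag{3.1}$$

*Proof.* The process $\Pi^\circ(s)=G+\int_s^Tf\,dr$ is adapted to $(\mathcal F^W_s\vee\mathcal H_\infty)$. Itô's formula in that filtration gives
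$$\begin{aligned}\mathbb E\langle GX(T),X(T)\rangle=\mathbb E\langle\Pi^\circ(t)\xi,\xi\rangle+\mathbb E\int_t^T\big[&2\langle\Pi^\circ X,AX+Bu\rangle-\langle fX,X\rangle\\&+\langle\Pi^\circ(CX+Du),CX+Du\rangle\big]ds.\end{aligned}$$
The stochastic integral has mean zero because $\mathbb E\sup|X|^2<\infty$ and $\|u\|<\infty$. By (2.1) we may replace $\Pi^\circ$ by $\Pi$. Now add the running cost and substitute $u=\Theta X+v$. ∎

For a bounded nonnegative $\mathbb H$-progressive process $a$, define
$$[a]=\sup_{s\le T}\Big\|\mathbb E\Big[\int_s^Ta\,dr\,\Big|\,\mathcal H_s\Big]\Big\|_\infty.$$
Part (i) of the next lemma is the classical martingale form of the Carleson estimate.

**Lemma 3.2.** *(i) For every continuous $\mathbb G$-adapted process $X$,*
$$\mathbb E\int_0^Ta|X|^2ds\le[a]\,\mathbb E\sup_{s\le T}|X(s)|^2.$$

*(ii) Let $\Theta,\Gamma,\phi$ be bounded and $\mathbb H$-progressive. Put $v_k(s)=\phi(s)\operatorname{sgn}\sin(ks)$, and let $X_k$ be the state with $X_k(0)=0$ under $u_k=\Theta X_k+v_k$. Then $\mathbb E\int_0^T\langle\Gamma X_k,v_k\rangle ds\to0$.*

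*Proof.* (i) Put $X^\#(s)=\sup_{r\le s}|X(r)|^2$ and $Z(s)=\mathbb E[\int_s^Ta\,dr\mid\mathcal H_s]$. Integration by parts, optional projection and (2.1) give
$$\mathbb E\int_0^TaX^\#ds=\mathbb E\Big[Z(0)X^\#(0)+\int_0^TZ\,dX^\#\Big]\le[a]\,\mathbb EX^\#(T).$$

(ii) In the expectation we may replace $X_k$ by $\bar X_k=\mathbb E[X_k\mid\mathcal H_\infty]$. This process solves $\dot{\bar X}_k=(A+B\Theta)\bar X_k+Bv_k$ with $\bar X_k(0)=0$, so it is uniformly bounded. It tends to zero pointwise, by variation of constants and the weak convergence of $\operatorname{sgn}\sin(ks)$ to zero. Dominated convergence finishes the proof. ∎

We next need the Riccati characterization of uniform convexity for a general information flow, with bounds that do not depend on the flow. The proof adapts the monotone iteration of [12, 19].

**Proposition 3.3.** *We have $\mu(\mathbb H)>0$ if and only if*
$$P(s)=\mathbb E\Big[G+\int_s^TF(P(r))\,dr\,\Big|\,\mathcal H_s\Big]\tag{3.2}$$
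*has a bounded solution with $\hat R(P)\gg0$. This solution $P=P^{\mathbb H}$ is unique and satisfies*
$$\hat R(P)\ge\mu(\mathbb H)I\ \text{ a.e.},\qquad|P|\le K(1+\mu(\mathbb H)^{-1}).\tag{3.3}$$
*With $\Theta=\Theta^{\mathbb H}=-\hat R(P)^{-1}\hat S(P)$,*
$$J(t,\xi;u)=\mathbb E\langle P(t)\xi,\xi\rangle+\mathbb E\int_t^T\langle\hat R(P)(u-\Theta X),u-\Theta X\rangle ds.\tag{3.4}$$
*In particular, the problem is then closed-loop solvable and uniquely open-loop solvable.*

*For $\mathbb H=\mathbb H^\delta$, each $P(s)$ is a.s. a function of $\alpha|_{[s,s+\delta]}$. For $\delta=0$ we have $P(s)=P_{\alpha(s)}(s)$, where $(P_i)$ is the strongly regular solution of (2.3).*

*Proof.* *Sufficiency.* Lemma 3.1 with $f=F(P)$ gives (3.4), and (2.4) then gives $\mu(\mathbb H)>0$. Also $\mathbb E\langle P(t)\xi,\xi\rangle=\min_uJ(t,\xi;u)$ for all $\xi$, which proves uniqueness.

*Necessity.* Let $\mu=\mu(\mathbb H)>0$. For a bounded $\mathbb H$-progressive gain $\Theta$, Picard iteration gives a unique bounded solution $\Pi$ of the linear equation
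$$\Pi(s)=\mathbb E\Big[G+\int_s^TL(\Pi,\Theta)\,dr\,\Big|\,\mathcal H_s\Big].\tag{3.5}$$
We claim that $\Pi$ satisfies (3.3), whatever $\Theta$ is.

For the controls of Lemma 3.2(ii),
$$J(0;u_k)\ge\mu\|u_k\|^2\ge\mu\|\phi\|^2+2\mu\,\mathbb E\int_0^T\langle\Theta X_k,v_k\rangle ds.$$
Use (3.1) on the left and let $k\to\infty$. This gives $\mathbb E\int_0^T\langle\hat R(\Pi)\phi,\phi\rangle ds\ge\mu\|\phi\|^2$ for every bounded $\mathbb H$-progressive $\phi$. Hence $\hat R(\Pi)\ge\mu I$ a.e.

For controls vanishing before $t$ we have $J(t,0;u)=J(0;u)$. Consequently
$$J(t,\xi;u)\ge\mu\|u\|^2-K\|u\|(\mathbb E|\xi|^2)^{1/2}-K\mathbb E|\xi|^2\ge-K(1+\mu^{-1})\mathbb E|\xi|^2.$$
Take $u=\Theta X$ and $\xi=x\mathbf 1_{\Omega_0}$ with $\Omega_0\in\mathcal H_t$. By (3.1), we get the lower bound $\Pi(t)\ge-K(1+\mu^{-1})I$. Only this half of the second inequality in (3.3) is asserted for general $\Theta$. The upper bound for the iterates below comes from monotonicity.

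Start with $\Theta^{(0)}=0$. Let $\Pi^{(k)}$ solve (3.5) for $\Theta^{(k)}$, and put $\Theta^{(k+1)}=-\hat R(\Pi^{(k)})^{-1}\hat S(\Pi^{(k)})$. Evaluate the cost of $u=\Theta^{(k+1)}X$ by (3.1), once with $\Pi^{(k+1)}$ and once with $\Pi^{(k)}$. By (2.2),
$$\mathbb E\langle(\Pi^{(k+1)}-\Pi^{(k)})(t)\xi,\xi\rangle=\mathbb E\int_t^T\big\langle[F(\Pi^{(k)})-L(\Pi^{(k)},\Theta^{(k)})]X,X\big\rangle ds\le0.$$
Thus the $\Pi^{(k)}$ decrease from $\Pi^{(0)}\le KI$ and are bounded below. They converge boundedly, and so do the gains, a.e. Dominated convergence in (3.5) gives (3.2) and (3.3).

Now let $\mathbb H=\mathbb H^\delta$. Suppose that $f(r)$ is a function of $\alpha|_{[r,r+\delta]}$ for a.e. $r$. By the Markov property, $\mathbb E[G+\int_s^Tf\,dr\mid\mathcal H^\delta_s]$ is then a function of $\alpha|_{[s,s+\delta]}$ for every $s$. This property passes to all the iterates and to $P$.

For $\delta=0$, every regime has positive probability at every $s>0$. So the bounds (3.3) hold for each $P_i$, and (3.2) is the variation of constants form of (2.3). ∎

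**Corollary 3.4.** *Let $\mathbb H\subset\mathbb H'$ be information flows with $\mu(\mathbb H)\ge\eta>0$. Put $P=P^{\mathbb H}$, $\Theta=\Theta^{\mathbb H}$ and*
$$\bar P(s)=\mathbb E\Big[G+\int_s^TF(P)\,dr\,\Big|\,\mathcal H'_s\Big].$$
*For $u\in\mathcal U(\mathbb H')$ and $v=u-\Theta X$,*
$$J(0;u)=\mathbb E\int_0^T\big[\langle\hat R(\bar P)v,v\rangle+2\langle\Gamma(\bar P,\Theta)X,v\rangle+\langle\Lambda X,X\rangle\big]ds,\tag{3.6}$$
*where $|\Gamma(\bar P,\Theta)|+|\Lambda|\le K|\bar P-P|$ and $K$ depends on $\eta$.*

*Proof.* Apply Lemma 3.1 in $\mathbb H'$ with $f=F(P)$, so that $\Lambda=L(\bar P,\Theta)-F(P)$. The maps $\Gamma(\cdot,\Theta)$ and $L(\cdot,\Theta)-F(P)$ are affine with bounded coefficients, and both vanish at $P$. ∎

## 4 Solvabilities under Short-Range Forecasts

Suppose $\mu(0)>0$. Let $(P_i)$ be the strongly regular solution of (2.3), and put $\Theta_i=-\hat R_i(P_i)^{-1}\hat S_i(P_i)$. Here and in Section 5, $P=P_{\alpha(s)}(s)$ and $\Theta=\Theta_{\alpha(s)}(s)$. Constants depend only on the dimensions, $T$, $\bar\lambda$, the bounds in (H1) and a positive lower bound for $\mu(0)$.

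For a forecast $\mathbb H$ of range $\delta$, define
$$p_j(s)=\mathbb P(\alpha(s_\delta)=j\mid\mathcal H_s),\qquad\tilde P(s)=\sum_jp_j(s)P_j(s),\qquad\chi(s)=1-p_{\alpha(s)}(s),$$
$$\varrho(\mathbb H)=\operatorname*{ess\,inf}_{s,\omega}\ \lambda_{\min}\big(R+D^\top\tilde PD\big).$$
Let $\bar P$ be the process of Corollary 3.4 for the pair $\mathbb H^0\subset\mathbb H$.

**Lemma 4.1.** *We have*
$$|\bar P-\tilde P|\le K\delta,\qquad|\tilde P-P|+|\Gamma(\tilde P,\Theta)|\le K\chi,\qquad[\chi]\le K\delta.\tag{4.1}$$
*For $X(0)=0$, $u\in\mathcal U(\mathbb H)$ and $v=u-\Theta X$,*
$$\mathbb E\int_0^T\chi|X|^2ds\le K\delta\|v\|^2,\tag{4.2}$$
$$\Big|J(0;u)-\mathbb E\int_0^T\big[\langle\hat R(\tilde P)v,v\rangle+2\langle\Gamma(\tilde P,\Theta)X,v\rangle\big]ds\Big|\le K\delta\|v\|^2.\tag{4.3}$$

*Proof.* Conditional independence and (3.2) for $\mathbb H^0$ give
$$\bar P(s)=\mathbb E\Big[\int_s^{s_\delta}F(P)\,dr+P_{\alpha(s_\delta)}(s_\delta)\,\Big|\,\mathcal H_s\Big].$$
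The $P_j$ are Lipschitz and $F(P)$ is bounded, so the first bound in (4.1) follows. The second follows from the definition of $\tilde P$ and from $\Gamma(P,\Theta)=0$.

For $r\ge s+\delta$, conditional independence gives
$$\mathbb E[\chi(r)\mid\mathcal H_s]=\mathbb P(\alpha(r_\delta)\ne\alpha(r)\mid\mathcal H_s)\le\bar\lambda\delta.$$
Using $\chi\le1$ on $[s,s+\delta]$, we obtain $[\chi]\le(1+\bar\lambda T)\delta$.

Lemma 3.2(i) and (2.4) now give (4.2). Finally, $|\Lambda|\le K(\chi+\delta)$ in (3.6), so (4.3) follows from (4.1) and (4.2). ∎

**Theorem 4.2.** *Let $\mu(0)>0$. There is a constant $K$ such that the following hold for every $\delta\in(0,T]$ and every forecast $\mathbb H$ of range $\delta$.*

*(i) If $\varrho(\mathbb H)>K\sqrt\delta$, then $\mu(\mathbb H)\ge\varrho(\mathbb H)/K$. Problem (M-SLQ)$_{\mathbb H}$ is then closed-loop solvable and uniquely open-loop solvable.*

*(ii) If $\varrho(\mathbb H)<-K\delta$, then $\mu(\mathbb H)<0$ and $V_{\mathbb H}\equiv-\infty$.*

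*Proof.* (i) Lemma 4.1 and the Cauchy–Schwarz inequality give
$$J(0;u)\ge(\varrho(\mathbb H)-K_1\sqrt\delta)\|v\|^2$$
for some constant $K_1$. Take $K\ge2K_1$ large enough, and use (2.4) and Proposition 3.3.

(ii) Take $K$ at least as large as the constant in (4.3). There is a unit vector $z$ for which the set $\{\langle\hat R(\tilde P)z,z\rangle<-K\delta\}$ has positive measure. Let $\phi$ be $z$ times its indicator. For the controls of Lemma 3.2(ii), estimate (4.3) yields
$$\limsup_kJ(0;u_k)\le\mathbb E\int_0^T\langle\hat R(\tilde P)\phi,\phi\rangle ds+K\delta\|\phi\|^2<0.\qquad∎$$

For previews the criterion is deterministic. Define
$$\hat R_{ij}(s)=R_i(s)+D_i(s)^\top P_j(s)D_i(s),\qquad\varrho_*=\min_{i,j}\operatorname*{ess\,inf}_s\lambda_{\min}\hat R_{ij}(s).$$

**Theorem 4.3.** *Let $\mu(0)>0$.*

*(i) If $\varrho_*>0$, then Problem (M-SLQ)$_{\mathbb H}$ is uniformly convex for every forecast $\mathbb H$ of range $\delta<(\varrho_*/K)^2$.*

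*(ii) If $\varrho_*<0$, then $\mu(\delta)<0$ and $V_\delta\equiv-\infty$ for every $\delta>0$.*

*Proof.* The matrix $\hat R(\tilde P)$ is a convex combination of the $\hat R_{\alpha(s)j}$. Hence $\varrho(\mathbb H)\ge\varrho_*$, and (i) follows from Theorem 4.2(i).

For the preview, $\hat R(\tilde P)=\hat R_{\alpha(s)\alpha(s_\delta)}$. By irreducibility, $(\alpha(s),\alpha(s_\delta))$ takes every value in $\mathcal S^2$ with positive probability when $0<s<T$. Thus $\varrho(\mathbb H^\delta)=\varrho_*$. Theorem 4.2(ii) proves (ii) for small $\delta$, and monotonicity of $\mu$ proves it for all $\delta>0$. ∎

We now drop the assumption $\mu(0)>0$. For $\nu<\mu(0)$, let $\varrho_*(\nu)$ be the number $\varrho_*$ of the problem with control weights $R_i-\nu I$.

**Theorem 4.4.** *Under (H1),*
$$\lim_{\delta\downarrow0}\mu(\delta)=\mu_*:=\sup\{\nu<\mu(0):\varrho_*(\nu)\ge0\}.$$

*Proof.* By (3.4), the Riccati solution represents the minimal cost, so each $P_j(s)$ is nonincreasing in $\nu$. Therefore
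$$\varrho_*(\nu')\ge\varrho_*(\nu)+\nu-\nu'\qquad(\nu'<\nu<\mu(0)).$$
In particular, the set defining $\mu_*$ is nonempty.

If $\nu<\mu_*$, then $\varrho_*(\nu)>0$, and Theorem 4.3(i) gives $\mu(\delta)>\nu$ for small $\delta$. If $\mu_*<\nu<\mu(0)$, then $\varrho_*(\nu)<0$, and Theorem 4.3(ii) gives $\mu(\delta)<\nu$ for all $\delta>0$. Since also $\mu(\delta)\le\mu(0)$, the result follows. ∎

**Remark 4.5.** If all $D_i$ vanish, then $\hat R_{ij}=\hat R_{ii}$. If $(R_i,D_i)$ does not depend on $i$, then $\hat R_{ij}=\hat R_{jj}$. In both cases $\mu_*=\mu(0)$, so there is no jump.

Theorem 4.2 also shows that weak warnings are harmless when $\mu(0)>0$, even if $\varrho_*<0$. Choose $\theta\in(0,1]$ such that $(1-\theta)\hat R_{ii}+\theta\hat R_{ij}\gg0$ for all $i,j$; every small $\theta$ qualifies. If $\chi\le\theta$, then $\hat R(\tilde P)$ is a convex combination of these matrices. So all such forecasts of sufficiently short range preserve uniform convexity.

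## 5 Closed-Loop Strategies and the Value of a Forecast

The exact optimal gain under a preview may depend on the whole visible segment of the chain. We show that the two endpoints of this segment suffice up to a cost of order $\delta^2$. Put
$$\Gamma_{ij}=\Gamma_i(P_j,\Theta_i)=B_i^\top(P_j-P_i)+D_i^\top(P_j-P_i)(C_i+D_i\Theta_i).$$
Let $X^*$ be the optimal state without preview, started at $x$.

**Theorem 5.1.** *Let $\mu(0)>0$ and $\eta>0$. There are $\delta_0,K>0$, depending also on $\eta$, such that the following hold for every forecast $\mathbb H$ of range $\delta\le\delta_0$ with $\varrho(\mathbb H)\ge\eta$.*

*(i) We have $|P^{\mathbb H}-\tilde P|\le K\delta$. The feedback $u=-\hat R(\tilde P)^{-1}\hat S(\tilde P)X$ has cost at most $V_{\mathbb H}(x)+K\delta^2|x|^2$.*

*(ii) With $\tilde\Gamma=\Gamma(\tilde P,\Theta)$,*
$$\Big|V_0(x)-V_{\mathbb H}(x)-\mathbb E\int_0^T\langle\hat R(\tilde P)^{-1}\tilde\Gamma X^*,\tilde\Gamma X^*\rangle ds\Big|\le K\delta^2|x|^2.$$

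*In particular, if $\varrho_*>0$, then as $\delta\downarrow0$,*
$$V_\delta(x)=V_0(x)-\delta\,\mathbb E\int_0^T\sum_{j\ne\alpha(s)}\lambda_{\alpha(s)j}\big\langle\hat R_{\alpha(s)j}^{-1}\Gamma_{\alpha(s)j}X^*,\Gamma_{\alpha(s)j}X^*\big\rangle ds+O(\delta^2)|x|^2.\tag{5.1}$$

*Proof.* (i) For small $\delta_0$, Theorem 4.2 gives $\mu(\mathbb H)\ge\eta/K$. By (3.3), $P^{\mathbb H}$ and $\hat R(P^{\mathbb H})^{-1}$ are bounded uniformly in $\mathbb H$. Hence $|F(P^{\mathbb H})-F(P)|\le K|P^{\mathbb H}-P|$.

Put $\Delta=P^{\mathbb H}-\bar P$. By (3.2) and (4.1),
$$|\Delta(s)|\le K\,\mathbb E\Big[\int_s^T(|\Delta|+\chi+\delta)\,dr\,\Big|\,\mathcal H_s\Big]\le K\int_s^T\|\Delta(r)\|_\infty dr+K\delta.$$
Gronwall's inequality and (4.1) give $|P^{\mathbb H}-\tilde P|\le K\delta$. The proposed gain is therefore within $K\delta$ of $\Theta^{\mathbb H}$, and (3.4) gives the bound on its cost.

(ii) Insert the control $\Theta X^*$, whose cost is $V_0(x)$, into (3.4) for $\mathbb H$. Since $\Theta-\Theta^{\mathbb H}=\hat R(P^{\mathbb H})^{-1}\Gamma(P^{\mathbb H},\Theta)$, we obtain
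$$V_0(x)-V_{\mathbb H}(x)=\mathbb E\int_0^T\big\langle\hat R(P^{\mathbb H})^{-1}\Gamma(P^{\mathbb H},\Theta)X^*,\Gamma(P^{\mathbb H},\Theta)X^*\big\rangle ds.$$
By (i) and (4.1), replacing $P^{\mathbb H}$ by $\tilde P$ changes the integrand by at most $K\delta(\chi+\delta)|X^*|^2$. Lemma 3.2(i) gives the claim.

For the preview, $\tilde\Gamma=\Gamma_{\alpha(s)\alpha(s_\delta)}$, and $\Gamma_{ii}=0$. Given $\mathcal F^W_s\vee\mathcal F^\alpha_s$, the probability that $\alpha(s_\delta)=j\ne\alpha(s)$ is $(s_\delta-s)\lambda_{\alpha(s)j}+O(\delta^2)$. Since $s_\delta-s=\delta$ outside an interval of length $\delta$, (5.1) follows. ∎

## 6 Uniform Convexity of the Cost Functional and the Length of the Preview

We first show that the convexity constant can jump only at $\delta=0$.

**Theorem 6.1.** *Under (H1)–(H2), $\mu$ is uniformly continuous on $(0,\infty)$.*

*Proof.* Fix $\eta>0$ and $\delta>0$. Replace $R_i$ by $R_i-(\mu(\delta)-\eta)I$, so that $\mu(\delta)=\eta$. Let $P=P^{\mathbb H^\delta}$. Since the original function $\mu$ is bounded, (3.3) shows that the constants below depend on $\eta$ but not on $\delta$. It suffices to prove $\mu(\delta+\varepsilon)\ge0$ for $0<\varepsilon\le\varepsilon_0(\eta)$.

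*Step 1.* We claim that
$$\hat R_k(r,P(r))\ge\eta I\quad\text{a.s., for every }k\in\mathcal S\text{ and }r\in(0,T].\tag{6.1}$$
Let $0<r<T$. By (3.3) and right continuity, the inequality holds a.s. on $\{\alpha(r)=k\}$.

For $0<h<\delta\wedge(T-r)$, put $Z=\mathbb E[P(r+h)\mid\mathcal H^\delta_r]$. Then $|Z-P(r)|\le Kh$. By Proposition 3.3 and the Markov property, $Z$ is a function of $\alpha|_{[r+h,r+\delta]}$.

The event $\{\lambda_{\min}\hat R_k(r,Z)<\eta-Kh\}$ is thus determined by this segment, and for suitable $K$ it is a.s. disjoint from $\{\alpha(r)=k\}$. Given the segment, $\{\alpha(r)=k\}$ has probability $\mathbb P(\alpha(r)=k\mid\alpha(r+h))>0$. So the event is null, and letting $h\downarrow0$ proves (6.1) for $r<T$.

The case $r=T$ follows by letting $r\uparrow T$, because $P(r)=G+O(T-r)$ for $r\ge T-\delta$.

*Step 2.* Apply Corollary 3.4 to $\mathbb H^\delta\subset\mathbb H^{\delta+\varepsilon}$. The martingale $M(s)=\mathbb E[G+\int_0^TF(P)\,dr\mid\mathcal H^\delta_s]$ is bounded and is constant after $T$. Moreover,
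$$\Xi(s):=\bar P(s)-P(s)=M(s+\varepsilon)-M(s),\qquad|\bar P(s)-P(s_\varepsilon)|\le K\varepsilon.$$
By (6.1) and (H2), $\hat R(\bar P)\ge(\eta-K\varepsilon)I$.

For $r\ge s+\varepsilon$, orthogonality of martingale increments gives
$$\mathbb E\big[|\Xi(r)|^2\mid\mathcal H_s^{\delta+\varepsilon}\big]=\mathbb E\big[|M(r+\varepsilon)|^2-|M(r)|^2\mid\mathcal H_s^{\delta+\varepsilon}\big].$$
The integral over $r\ge s+\varepsilon$ telescopes, and the interval $[s,s+\varepsilon]$ contributes at most $K\varepsilon$. Thus $[\,|\Xi|^2]\le K\varepsilon$ in the flow $\mathbb H^{\delta+\varepsilon}$, and so $[\,|\Xi|\,]\le K\sqrt\varepsilon$.

Now (3.6), Lemma 3.2(i) and (2.4) give $J(0;u)\ge(\eta-K\sqrt\varepsilon)\|v\|^2$ for $\varepsilon\le1$. This is nonnegative for small $\varepsilon$. ∎

The behaviour immediately after the jump depends on the following sharp inequality. Its constant is familiar as the edge of the arcsine law in monotone Fock space; see Muraki [10]. We give a Riccati proof.

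**Lemma 6.2.** *Let $w$ be a real square-integrable process on $[0,\ell]$, progressive in a filtration for which $W$ is a Brownian motion. Let $Y=\int_0^\cdot w\,dW$. Then*
$$\pm2\,\mathbb E\int_0^\ell wY\,ds\ge-\sqrt{2\ell}\ \mathbb E\int_0^\ell w^2ds.$$
*For either sign, the constant is best possible among $w$ adapted to $W$.*

*Proof.* For $b>\sqrt{2\ell}$, put $\psi(s)=\sqrt{b^2-2(\ell-s)}$, so that $\dot\psi=1/\psi$ and $\psi(\ell)=b$. Itô's formula for $(\psi-b)Y^2$ gives
$$\mathbb E\int_0^\ell(bw^2\pm2wY)\,ds=\mathbb E\int_0^\ell\psi\,(w\pm Y/\psi)^2ds\ge0.$$
Let $b\downarrow\sqrt{2\ell}$.

The left side is the cost of a one-regime problem whose Riccati equation is $\dot\psi=1/\psi$ for $\psi=b+P$. For $b=\sqrt{2\ell}$ this equation has no strongly regular solution. By Proposition 3.3 the cost is then not uniformly convex, which proves sharpness. ∎

Suppose that (H2) holds and $\mu_*<\mu(0)$. From now on, $P_k$, $\Theta_k$, $\hat R_{kl}$ and $\Gamma_{kl}$ refer to the control weights $R_k-\mu_*I$. By continuous dependence of (2.3) on the weights, $\varrho_*(\mu_*)=0$. So all the matrices $\hat R_{kl}(s)$ are positive semidefinite and at least one is singular. We consider the nondegenerate case:

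**(H3)** There is exactly one triple $(s_0,i,j)\in[0,T]\times\mathcal S^2$ for which $\hat R_{ij}(s_0)$ is singular. Its kernel is spanned by one unit vector $e$.

Necessarily $i\ne j$. If $\varepsilon I$ is added to the control weights, smooth dependence shows that the solution of (2.3) becomes $P_k+\varepsilon U_k+O(\varepsilon^2)$. Here $U_k\ge0$, $U_k(T)=0$, and
$$\begin{aligned}\dot U_k&+U_k(A_k+B_k\Theta_k)+(A_k+B_k\Theta_k)^\top U_k\\&+(C_k+D_k\Theta_k)^\top U_k(C_k+D_k\Theta_k)+\Theta_k^\top\Theta_k+\sum_l\lambda_{kl}U_l=0.\end{aligned}$$
With all functions evaluated at $s_0$, put
$$z=D_ie,\qquad c_0=1+\langle U_jz,z\rangle,\qquad c_1=\langle\hat S_i(P_j)z,e\rangle.$$

**Theorem 6.3.** *Let (H1)–(H3) hold, with $\mu_*<\mu(0)$. Then*
$$\mu(\delta)=\mu_*-\frac{|c_1|}{c_0}\sqrt{2\delta}+o(\sqrt\delta)\qquad(\delta\downarrow0).$$

*Proof.* Shift the control weights so that $\mu_*=0$. Fix $b>0$, and put $\varepsilon=b\sqrt\delta$ and $J_\varepsilon(u)=J(0;u)+\varepsilon\|u\|^2$ on $\mathcal U(\mathbb H^\delta)$. We show that, for all small $\delta$:

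- $J_\varepsilon\ge0$ if $bc_0>\sqrt2|c_1|$;
- $J_\varepsilon$ takes a negative value if $bc_0<\sqrt2|c_1|$.

Together with $\mu(\delta)\le0$, this proves the theorem. Constants may depend on $b$.

*Step 1: reduction to a scalar form.* Write $\beta(s)=\alpha(s_\delta)$, so that $\chi=\mathbf 1_{\{\alpha\ne\beta\}}$. Apply Lemma 4.1 to the weights $R_k+\varepsilon I$, with gain $\Theta^\varepsilon$ and $v=u-\Theta^\varepsilon X$.

This change of weights adds $\varepsilon N_{kl}+O(\varepsilon^2)$ to $\hat R_{kl}$, where $N_{kl}=I+D_k^\top U_lD_k$. It changes $\Gamma_{\alpha\beta}$ by $O(\varepsilon\chi)$. Hence (4.2) and (4.3) give
$$J_\varepsilon(u)=\mathbb E\int_0^T\big[\langle(\hat R_{\alpha\beta}+\varepsilon N_{\alpha\beta})v,v\rangle+2\langle\Gamma_{\alpha\beta}X,v\rangle\big]ds+O(\delta)\|v\|^2.\tag{6.2}$$

Take $h>0$ small, and let $\mathcal I=[s_0-h,s_0+h]\cap[0,T]$. On $\mathcal I$ the least eigenvalue of $\hat R_{ij}(s)$ is simple, and it has a Lipschitz unit eigenvector $e(s)$ with $e(s_0)=e$. Define
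$$\mathcal E=\{s\in\mathcal I:\alpha(s)=i,\ \beta(s)=j\},\qquad w=\mathbf 1_{\mathcal E}\langle v,e(s)\rangle,\qquad v'=v-w\,e(s),\qquad Y=\int_0^\cdot w\,dW.$$
Then $\|v\|^2=\|w\|^2+\|v'\|^2$. By (H3) and compactness, there is $\kappa_h>0$ such that
$$\langle\hat R_{\alpha\beta}v,v\rangle\ge\kappa_h|v'|^2.\tag{6.3}$$
The constants $K$ below are independent of $h$ and $\delta$.

The process $X'=X-zY$ starts at zero and solves
$$dX'=\big[(A+B\Theta^\varepsilon)(X'+zY)+Bv\big]ds+\big[(C+D\Theta^\varepsilon)(X'+zY)+Dv'+(De(s)-z)w\big]dW.$$
Both $w$ and $Y$ vanish before $\mathcal I$, and $|De(s)-z|\le Kh$ on $\mathcal E$. Also, $\mathbb E\int_{\mathcal I}Y^2ds$ and $\mathbb E(\int_{\mathcal I}|w|\,ds)^2$ are at most $2h\|w\|^2$. The SDE estimate therefore gives
$$\mathbb E\sup_{s\le\max\mathcal I}|X'(s)|^2\le K(\|v'\|^2+h\|w\|^2).\tag{6.4}$$

Since $\hat R_{ij}(s_0)e=0$, on $\mathcal I$ we have
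$$\langle\Gamma_{ij}(s)z,e(s)\rangle=c_1+O(h),\qquad\langle N_{ij}(s)e(s),e(s)\rangle=c_0+O(h).$$
Thus, pointwise,
$$|\langle\Gamma_{\alpha\beta}X,v\rangle-c_1wY|\le K\chi\big(|X||v'|+|X'||w|+h|Y||w|\big),$$
$$|\langle N_{\alpha\beta}v,v\rangle-c_0w^2|\le K(hw^2+|v||v'|).$$
Apply Lemma 3.2(i) with $a=\chi$ to $X$, to $Y$, and to $X'$ stopped at $\max\mathcal I$. Using (6.4) in (6.2), we obtain
$$\begin{aligned}&\Big|J_\varepsilon(u)-\mathbb E\int_0^T\big[\langle\hat R_{\alpha\beta}v,v\rangle+bc_0\sqrt\delta\,w^2+2c_1wY\big]ds\Big|\\&\qquad\le K\sqrt\delta\big(\sqrt h\,\|w\|^2+\|v\|\|v'\|\big)+K\delta\|v\|^2.\end{aligned}\tag{6.5}$$

*Step 2: the lower bound.* Let $\tau_1<\tau_2<\cdots$ be the jump times of $\alpha$. Put $\sigma_k=(\tau_k-\delta)^+$, which is a $\mathbb G$-stopping time, and
$$\mathcal E_k=\{s\in\mathcal E:\tau_k\le s_\delta<\tau_{k+1}\}.$$
Since $i\ne j$, these sets partition $\mathcal E$, and $\mathcal E_k\subset[\sigma_k,\sigma_k+\delta]$. They are ordered in time. If $\mathcal E_k$ is nonempty, the earlier sets lie before $\sigma_k$. Hence
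$$Y(s)=Y(\sigma_k)+\int_{\sigma_k}^sw\mathbf 1_{\mathcal E_k}dW\qquad(s\in\mathcal E_k).$$
Apply Lemma 6.2 to each $w\mathbf 1_{\mathcal E_k}$, with the Brownian motion restarted at $\sigma_k$. Use the Cauchy–Schwarz inequality for the terms containing $Y(\sigma_k)$. This gives
$$2\Big|\mathbb E\int_0^TwY\,ds\Big|\le\sqrt{2\delta}\,\|w\|^2+2\|w\|\Big(\delta\,\mathbb E\sum_k\mathbf 1_{\mathcal I}(\sigma_k)Y(\sigma_k)^2\Big)^{1/2}.$$
The positive $\sigma_k$ are the jump times of $\alpha(\cdot+\delta)$, whose $\mathbb G$-intensity is at most $\bar\lambda$. Since $Y$ is predictable and $Y(0)=0$, the last expectation is at most $\bar\lambda\,\mathbb E\int_{\mathcal I}Y^2ds\le2\bar\lambda h\|w\|^2$.

Combining this with (6.3), (6.5) and Young's inequality yields
$$J_\varepsilon(u)\ge\tfrac12\kappa_h\|v'\|^2+\sqrt\delta\big(bc_0-\sqrt2|c_1|-K\sqrt h\big)\|w\|^2-K(1+\kappa_h^{-1})\delta\|v\|^2.$$
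If $bc_0>\sqrt2|c_1|$, choose first $h$ and then $\delta$ small. The right side is then nonnegative.

*Step 3: the upper bound.* Let $bc_0<\sqrt2|c_1|$, and choose $\theta\in(0,1)$ with $bc_0<\theta\sqrt2|c_1|$. For $2\delta<h\wedge T$, pick $t\in(0,T-\delta]$ with $|t-s_0|\le\delta$. The event
$$\Omega_0=\{\alpha=i\text{ on }[t,t+\theta\delta],\ \alpha(t+\delta)=j\}$$
belongs to $\mathcal H^\delta_t$ and has positive probability.

Since $\theta<\sqrt\theta$, Lemma 6.2 provides a process $w_0$, adapted to $W$ and supported on $[t,t+\theta\delta]$, such that
$$\|w_0\|=1,\qquad2c_1\,\mathbb E\int_0^Tw_0(s)\Big(\int_0^sw_0\,dW\Big)ds\le-\theta|c_1|\sqrt{2\delta}.$$
Let $\tau=\inf\{s\in[t,T]:\beta(s)\ne j\}$, with $\inf\emptyset=\infty$, and take
$$v(s)=\mathbf 1_{\Omega_0}\mathbf 1_{\{s<\tau\}}w_0(s)e(s).$$
This process is admissible and $v'=0$. On its support, $\langle\hat R_{ij}(s)e(s),e(s)\rangle\le K\delta$ by (H2).

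For $s\in[t,t+\theta\delta]$ we have $\mathbb P(s<\tau\mid\Omega_0)=1-O(\delta)$, and $w_0$ is independent of the chain. Therefore (6.5) gives
$$J_\varepsilon(u)\le\mathbb P(\Omega_0)\sqrt\delta\,\big(bc_0-\theta\sqrt2|c_1|+K\sqrt h+K\sqrt\delta\big).$$
This is negative when $h$, and then $\delta$, are small. ∎

**Example 6.4.** Let $n=m=1$, $\mathcal S=\{1,2\}$, $\lambda_{12}=\lambda_{21}=1$, $i_0=1$ and $\gamma>0$. Consider
$$dX=\mathbf 1_{\{\alpha(s)=1\}}\,u\,(ds+dW),$$
$$J(x;u)=\mathbb E\Big\{-\gamma\mathbf 1_{\{\alpha(T)=2\}}X(T)^2+\int_0^T\big[\gamma e^{s-T}\mathbf 1_{\{\alpha(s)=1\}}X^2+u^2\big]ds\Big\}.$$
For every control weight $1-\nu>0$, the solution of (2.3) is $P_1=0$, $P_2=-\gamma e^{s-T}$, and both gains vanish. Without preview, (3.4) gives $J(x;u)=\|u\|^2$. Thus $\mu(0)=1$ and $V_0\equiv0$ for every $\gamma$.

With control weight $1-\nu$, we have $\hat R_{12}=1-\nu-\gamma e^{s-T}$, while the other three $\hat R_{kl}$ equal $1-\nu$. Hence $\mu_*=1-\gamma$. Condition (H3) holds at $(T,1,2)$, with $c_0=1$ and $c_1=-\gamma$. Therefore
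$$\mu(\delta)=1-\gamma-\gamma\sqrt{2\delta}+o(\sqrt\delta).$$
For $\gamma\ge1$, every preview of positive length changes the value from $0$ to $-\infty$. For $\gamma<1$, formula (5.1) gives
$$V_\delta(x)=-\delta x^2\int_0^T\frac{1+e^{-2s}}2\,\frac{\gamma^2e^{2(s-T)}}{1-\gamma e^{s-T}}\,ds+O(\delta^2)x^2.$$

**Remark 6.5.** In Example 6.4, take $\gamma=1$ and control weight $1+\sqrt\delta$. Then $\mu(0)\ge1$ and $\varrho_*=\sqrt\delta$, but $\mu(\delta)<0$ for small $\delta$. So the order $\sqrt\delta$ in Theorem 4.2(i) cannot be improved.

Theorem 4.3 leaves out the borderline case $\mu(0)>0$, $\varrho_*=0$, in which $\mu_*=0$. If (H2) and (H3) hold and $c_1\ne0$, Theorem 6.3 shows that $V_\delta\equiv-\infty$ for every $\delta>0$. We do not decide the remaining borderline cases.
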